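# A sampling threshold and minimax rates for hidden Markov jump processes observed with unknown noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a function of a Markov jump process, sampled with step $\Delta$ and corrupted by additive independent noise of unknown distribution. The state space is arbitrary and the jump rates are at most $\Lambda$. If $\Lambda\Delta<\pi$, the laws of the signal and of the noise are identifiable up to translation, with no tail assumption and no condition on the noise. If $\Lambda\Delta>\pi$, identifiability fails in this class.

Below the threshold we determine the minimax rates. The squared modulus of the characteristic function of the noise is estimable at rate $n^{-\theta+o(1)}$, where $2\theta\in(0,1)$ is a harmonic measure. This exponent cannot be improved, even for the variance of a Gaussian noise added to a bounded Markov chain. Under a first moment bound on the signal and a bound on the scale of the noise, the empirical distribution of two consecutive signal values is estimable at the minimax rate $1/\log n$ in bounded Lipschitz distance.

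The same results hold for chains that stay in place with probability at least $p$. The threshold is then $p=1/2$, and $\theta=1-1/(2p)$.

## 1 Introduction

We observe
$$Y_i=X_i+\varepsilon_i,\qquad X_i=g(Z_i),\qquad i=1,\dots,n. \tag{1}$$
Here $(Z_i)$ is a Markov chain on an arbitrary measurable space and $g$ is a measurable map into $\mathbb R^d$. The variables $\varepsilon_i$ are i.i.d. and independent of the chain. The chain, the map and the noise distribution are unknown. When $g$ is the identity, (1) is a translation hidden Markov model.

Our main example is $Z_i=\mathsf Z_{i\Delta}$, where $\mathsf Z$ is a continuous time Markov jump process with rates at most $\Lambda$. This is the usual description of a piecewise constant signal, such as an ion channel current. The step $\Delta$ is fixed, so jumps may occur in a positive fraction of the sampling intervals, and in general they cannot be located from the data.

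For finitely many hidden states, Gassiat and Rousseau (2016) proved identifiability under a rank condition and obtained parametric rates. Gassiat, Le Corff and Lehéricy (2019, Theorem 1) proved identifiability on general state spaces, for dependent signals with tails lighter than Gaussian. They constructed consistent estimators, and asked for rates of convergence when nothing is known about the noise.

For independent multivariate observations, Gassiat, Le Corff and Lehéricy (2022) obtained rates that are powers of $\log\log n/\log n$, again under light tails. Capitao-Miniconi, Gassiat and Lehéricy (2024) treated repeated measurements of a light tailed signal. In that model the characteristic function is estimable near the origin at an almost parametric rate. For hidden chains on a continuous state space, Lacour (2008) gives rates when the noise is known.

We answer the question for jump processes and for chains with a holding probability. There are three results.

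1. **Identifiability has a threshold at $\Lambda\Delta=\pi$** (Theorem 1). Below it, nothing else is assumed. Above it, a function of a jump process can imitate a signal plus white noise exactly.
2. **Below the threshold, the noise is learned at a polynomial rate with an exact exponent** (Theorems 2 and 3). The exponent is half the probability that a planar Brownian motion leaves the unit disc before hitting an explicit set. The upper bound needs neither stationarity nor mixing. The lower bound holds already for Gaussian noise of unknown variance.
3. **Below the threshold, the distribution of the signal is learned at the minimax rate $1/\log n$** (Theorem 4), given a first moment bound and a bound on the noise scale. This is faster than for independent observations with *known* Gaussian noise. There the Wasserstein rate is $(\log n)^{-1/2}$ under moment conditions (Dedecker and Michel, 2013), and $\log\log n/\log n$ under compact support (Wu and Yang, 2020).

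Several ingredients come from earlier work. Extrapolating lagged statistics to lag zero is a classical way to estimate a noise variance (Müller and Stadtmüller, 1999; Tong and Wang, 2005). Identification from replicates is due to Kotlarski (1967). Sharp exponents given by extremal problems for analytic functions appear in population recovery (Moitra and Saks, 2013; Polyanskiy, Suresh and Wu, 2017) and in numerical analytic continuation (Trefethen, 2020). Lemma 2 is an elementary instance of the invariant complex cones of Rugh (2010). The main new construction turns the obstruction to extrapolation into two genuine hidden Markov models, close at the level of the whole sample.

Section 2 presents the identifiability theorem and Section 3 the rates. Section 4 lists open questions. The proofs are in the appendices.

## 2 Identifiability Theorem

Let $f(z)=\sum_{j\ge0}f_jz^j$ be a probability generating function. Let $\mathcal C_f$ be the class of processes $X_i=g(Z_i)$ such that $Z$ has an arbitrary initial distribution and a transition kernel of the form
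$$K=f(P)=\sum_j f_jP^j$$
for some Markov kernel $P$. Two cases are of particular interest.

- **Jump processes:** $f(z)=e^{\tau(z-1)}$. A jump process with rates at most $\Lambda$ has generator $\Lambda(P-I)$ for some $P$. Thus $\mathcal C_f$ consists of the functions of such processes sampled with step $\Delta$, where $\tau=\Lambda\Delta$. The class increases with $\tau$.
- **Sticky chains:** $f(z)=p+(1-p)z$ with $0<p<1$. The condition on $K$ is that the chain stays in place with probability at least $p$.

Write $\mathbb D$ for the open unit disc, and consider the following assumption.

**H1** The series $f$ has radius of convergence larger than $1$. It is injective and has no zero on a neighbourhood of $\overline{\mathbb D}$.

In the two examples, H1 is equivalent to $\tau<\pi$ and to $p>1/2$ respectively.

We call $\mathcal C_f$ *identifiable* if the following holds for all $X,X'\in\mathcal C_f$ and all noises $\varepsilon,\varepsilon'$. Whenever $(X_i+\varepsilon_i)_{i\ge1}$ and $(X'_i+\varepsilon'_i)_{i\ge1}$ have the same law, there is $m\in\mathbb R^d$ such that $(X_i')$ has the law of $(X_i+m)$ and $\varepsilon_1'$ has the law of $\varepsilon_1-m$.

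**Theorem 1.**

(i) *Under H1, $\mathcal C_f$ is identifiable. In particular, this holds for jump processes with $\tau<\pi$ and for sticky chains with $p>1/2$.*

(ii) *For jump processes with $\tau>\pi$, and for sticky chains with $p\le1/2$, $\mathcal C_f$ is not identifiable, even among stationary real signals.*

*Comments on the assumptions.*

i) Only an upper bound on the jump rates is used. The signal may have no moments, and the characteristic function of the noise may have compact support.

ii) The classical aliasing problem asks whether $K$ determines the generator (Singer and Spilerman, 1976). Part (ii) describes a different failure: the law of the *sampled* signal is itself undetermined.

iii) In the counterexample for $\tau>\pi$, one of the two maps $g$ is not injective. We do not claim an exact counterexample in which both are the identity.

*Outline of the proofs.* Let $\phi$ be the characteristic function of the noise, and let $D_t$ be multiplication by $e^{it\cdot g}$. For $l\ge1$,
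$$\mathbb E\big[e^{is\cdot Y_1+it\cdot Y_{1+l}}\mid Z_1\big]=\phi(s)\phi(t)\,(D_sK^lD_t\mathbf 1)(Z_1).$$
At $l=0$, the right side would describe two independent measurements of the same state. The spectrum of $K$ lies in
$$\Sigma=f(\overline{\mathbb D}).$$
Under H1, polynomials vanishing at $0$ approximate the constant $1$ near $\Sigma$, so the value at $l=0$ is determined by the positive lags.

For jump processes, $\Sigma$ closes up around the origin at $\tau=\pi$. Beyond that value we represent white noise by a signed Markov kernel. We then add a slowly moving signal, which makes all path probabilities positive.

## 3 Rates of Convergence

### 3.1 The Exponent

Assume H1. Then $f_0$ and $f_1$ are positive, so $\Sigma$ is a closed Jordan domain that meets the unit circle only at $1$. The crescent $\mathbb D\setminus\Sigma$ is connected and contains $0$. Define
$$\theta=\tfrac12\,\mathbb P\big(\text{planar Brownian motion started at }0\text{ hits }\partial\mathbb D\text{ before }\Sigma\big)\in(0,\tfrac12). \tag{2}$$

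For sticky chains, the harmonic function $\operatorname{Re}(1-\lambda)^{-1}$ is bounded on the crescent. It equals $1/2$ on the outer boundary, $1/(2-2p)$ on the inner boundary, and $1$ at the origin. Hence
$$\theta=1-\frac1{2p}.$$

For jump processes, $\Sigma$ is contained in the disc corresponding to $p=e^{-\tau}$, and it contains the arc $\{e^{-\tau+iu}:|u|\le\tau\}$. Hence
$$1-\frac{e^\tau}2\le\theta\le\frac12\Big(1-\frac\tau\pi\Big). \tag{3}$$
In particular, $\theta\to1/2$ as $\tau\to0$, and $\theta\to0$ as $\tau\to\pi$.

### 3.2 Estimating the Noise

Fix $\eta>0$. Lemma 1 in Appendix A constructs a polynomial $r(\lambda)=1-\sum_{l=1}^Lc_l\lambda^l$, with $L=O(\log n)$, depending only on $f$, $\eta$ and $n$. Put
$$\widehat A_n(s,t)=\frac1{n-L}\sum_{j=1}^{n-L}\sum_{l=1}^Lc_l\,e^{is\cdot Y_j+it\cdot Y_{j+l}}.$$
For the finitely many $n$ with $L>n/2$, put $\widehat A_n=0$.

To estimate the phase of $\phi$ we need a scale $\nu>0$.

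**H2** $|\phi(t)-1|\le1/10$ for $|t|_\infty\le2\nu$.

Every noise satisfies H2 for small $\nu$. Let $\psi=\log\phi$ be the principal logarithm on this cube, and let $(\mathbf e_l)$ be the canonical basis of $\mathbb R^d$. We fix the translation by $m_l=\operatorname{Im}\psi(\nu\mathbf e_l)/\nu$, so that $m=0$ for symmetric noise. Define
$$R_n=\frac1{n-1}\sum_{j=1}^{n-1}\delta_{(X_j+m,\,X_{j+1}+m)},\qquad \Omega_n=\Big\{\frac1n\sum_{j=1}^n|X_j|_1\le\frac1{20\nu}\Big\}.$$
Let $\Phi_{R_n}$ be the characteristic function of $R_n$.

Targeting the empirical distribution removes the need for mixing assumptions. If $X$ is stationary and ergodic with $\mathbb E|X_1|_1<1/(20\nu)$, then $\mathbb P(\Omega_n)\to1$ and $R_n$ converges to the law of $(X_1+m,X_2+m)$.

**Theorem 2.** *Assume H1 and let $\eta>0$.*

(i) *There is $C=C(f,\eta)$ such that, for every $X\in\mathcal C_f$, every noise and every $t\in\mathbb R^d$,*
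$$\mathbb E\big|\widehat A_n(t,-t)-|\phi(t)|^2\big|\le Cn^{-\theta+\eta}.$$

(ii) *Given $\nu$, there are estimators $\widehat\phi_n,\widehat\Phi_n$ and a constant $C=C(f,\eta,\nu,d)$ such that, for every $X\in\mathcal C_f$, every noise satisfying H2, and $|s|_\infty,|t|_\infty\le\nu$,*
$$\mathbb E\Big[\Big(|\widehat\phi_n(t)-e^{-im\cdot t}\phi(t)|+|\widehat\Phi_n(s,t)-\Phi_{R_n}(s,t)|\Big)\mathbf 1_{\Omega_n}\Big]\le Cn^{-\theta+\eta}.$$

The exponent is optimal on a much smaller model. Let $\mathcal C_f^0$ be the class of stationary irreducible Markov chains on finite subsets of $[-1,1]$ whose kernel has the form $f(P)$. The number of states is unrestricted.

**Theorem 3.** *Let the noise be $\mathcal N(0,\sigma^2)$. Under H1,*
$$\inf_{\widehat\sigma^2}\ \sup_{X\in\mathcal C_f^0,\ \sigma^2\in[1,2]}\mathbb E|\widehat\sigma^2-\sigma^2|=n^{-\theta+o(1)}.$$
*For jump processes with $\tau\ge\pi$, this minimax risk is $n^{-o(1)}$.*

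Thus $\tau=\pi$ is also the threshold for polynomial rates in translation hidden Markov models with bounded states.

### 3.3 Estimating the Signal

Let $d_{\rm BL}(R,R')$ be the supremum of $|\int u\,d(R-R')|$ over $1$-Lipschitz functions $u$ bounded by $1$.

**Theorem 4.** *Assume H1.*

(i) *Given $\nu$, there are an estimator $\widehat R_n$ and a constant $C=C(f,\nu,d)$ such that, for every $X\in\mathcal C_f$ and every noise satisfying H2,*
$$\mathbb E\big[d_{\rm BL}(\widehat R_n,R_n)\mathbf 1_{\Omega_n}\big]\le C/\log n.$$

(ii) *Let $d=1$ and let the noise be known to be $\mathcal N(0,1)$. For some $c>0$ and all large $n$, every estimator satisfies*
$$\sup\mathbb E\,d_{\rm BL}(\widehat R_n,R_n)\ge c/\log n,$$
*where the supremum is over stationary Markov chains on $[-1,1]$ with kernel of the form $f(P)$.*

For $\nu\le1/20$, the models in (ii) satisfy H2 and $\Omega_n$ always occurs. The two bounds therefore match.

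## 4 Discussion

For jump processes, a bound on the jump rates can replace light tails in deconvolution with unknown noise. It also determines the exponent at which the noise can be learned. Restricting the noise to be Gaussian does not improve that exponent.

We have not settled identifiability at $\tau=\pi$, nor the factors $n^{o(1)}$ in Theorem 3. The estimators use a bound on the jump rates, and adaptation to this bound remains to be studied. For reversible processes the spectrum of $K$ is real, so a larger exponent may be expected. Our lower bound construction is not reversible and does not address that case.

## A Proof of Theorem 1(i), Theorem 2 and Theorem 4(i)

For a power series $q$, let $\|q\|_1$ be the sum of the moduli of its coefficients. Since $P$ is a contraction on bounded measurable functions,
$$\|q(K)\|_{\infty\to\infty}\le\|q\circ f\|_1\le\|q\|_1. \tag{4}$$

### A.1 Extrapolation to the Origin

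**Lemma 1.** *Assume H1 and let $\eta>0$. There are $C>0$ and $b_0,\rho_0\in(0,1)$ such that the following holds for all $n\ge2$.*

(a) *There is a polynomial $r$ of degree at most $C\log n$ with*
$$r(0)=1,\qquad\|r\circ f\|_1\le Cn^{-\theta+\eta},\qquad\|r\|_1\le Cn^{1/2-\theta+\eta}.$$

(b) *There are complex measures $w$ on $f(b_0\overline{\mathbb D})$ and $w'$ on $\rho_0\overline{\mathbb D}$, with total variations*
$$\|w\|\le Cn^{\theta+\eta},\qquad\|w'\|\le Cn^{\theta-1/2+\eta},$$
*such that $q(0)=\int q\,dw+\int q\,dw'$ for every $q$ holomorphic on $\mathbb D$. Both measures are symmetric, meaning that they give conjugate masses to conjugate sets.*

*Proof.* For $b\ne1$ close to $1$, let $\Sigma_b=f(b\overline{\mathbb D})$. Put $\rho=f(b)^2$ if $b>1$, and $\rho=f(b)^{1/2}$ if $b<1$. Then $\rho\mathbb D\setminus\Sigma_b$ is a ring containing $0$. Let $\omega_b$ be the probability that Brownian motion from $0$ leaves the ring through its outer boundary.

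As $b\to1$, the hitting times of the two boundaries converge almost surely to those of $\partial\mathbb D$ and $\Sigma$, because these boundaries are smooth. The two limits differ almost surely, because the point $1$ is polar. Thus $\omega_b\to2\theta$.

Let $\zeta$ map the ring conformally onto $\{1<|\zeta|<M\}$, with inner boundaries corresponding. Then $|\zeta(0)|=M^{\omega_b}$. For small $s>0$, the origin lies between the positively oriented curves
$$\Gamma_-=\{|\zeta|=M^s\},\qquad\Gamma_+=\{|\zeta|=M^{1-s}\}.$$
Choose an integer $j$ with $M^j\asymp\sqrt n$, and put $F=(\zeta/\zeta(0))^j$. Then $F(0)=1$ and
$$|F|\asymp n^{(s-\omega_b)/2}\ \text{ on }\Gamma_-,\qquad|F|\asymp n^{(1-s-\omega_b)/2}\ \text{ on }\Gamma_+.$$
In each part below, we first take $b$ close to $1$ and then $s$ small, depending on $\eta$.

(a) Take $b>1$. For $\lambda$ inside $\Gamma_+$, define
$$r_0(\lambda)=\frac1{2\pi i}\oint_{\Gamma_+}\frac{F(u)}{u-\lambda}\,du.$$
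Moving the contour to $\Gamma_-$ gives $\sup_{\Sigma_b}|r_0|+|r_0(0)-1|\le Cn^{(s-\omega_b)/2}$. For small $s$, the curve $\Gamma_+$ also encloses a closed disc centred at $0$ of radius larger than $1$, on which $|r_0|\le Cn^{(1-\omega_b)/2}$.

Cauchy's estimates now give the required bounds on $\|r_0\circ f\|_1$ and $\|r_0\|_1$. They also show that truncation at degree $C\log n$ changes $r_0$ by at most $1/n$ in $\|\cdot\|_1$. By (4), it remains to truncate and divide by $r_0(0)$. For bounded $n$, take $r=1$.

(b) Take $b<1$. Cauchy's formula reads
$$q(0)=\frac1{2\pi i}\Big(\oint_{\Gamma_+}-\oint_{\Gamma_-}\Big)\frac{q(u)}{uF(u)}\,du.$$
The inner integral defines $w$ and the outer integral defines $w'$. Take $\rho_0=\rho$ and any $b_0\in(b,1)$. For small $s$, $\Gamma_-\subset\Sigma_{b_0}$. Averaging each measure with its conjugate reflection makes it symmetric and preserves the formula. ∎

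### A.2 Artificial Replicates

Let $\mathcal F_j=\sigma(Z_1,\dots,Z_j,\varepsilon_1,\dots,\varepsilon_{j-1})$. Take $t_0,\dots,t_k\in\mathbb R^d$ and polynomials $q_a(\lambda)=\sum_{l\ge1}q_{a,l}\lambda^l$, $1\le a\le k$, without constant term. Put
$$T_j=\sum_{l_1,\dots,l_k\ge1}\Big(\prod_aq_{a,l_a}\Big)\exp\Big(i\sum_{a=0}^kt_a\cdot Y_{j+l_1+\dots+l_a}\Big).$$
The times appearing in each term are distinct, so
$$\mathbb E[T_j\mid\mathcal F_j]=\prod_{a=0}^k\phi(t_a)\ \big(D_{t_0}q_1(K)D_{t_1}\cdots q_k(K)D_{t_k}\mathbf 1\big)(Z_j). \tag{5}$$

Let $L$ be the sum of the degrees. Since $T_j$ is $\mathcal F_{j+L+1}$-measurable, the variables $T_j-\mathbb E[T_j\mid\mathcal F_j]$ are orthogonal at lags larger than $L$. For $L\le n/2$, this gives
$$\mathbb E\Big|\frac1{n-L}\sum_{j=1}^{n-L}\big(T_j-\mathbb E[T_j\mid\mathcal F_j]\big)\Big|\le C\sqrt{\frac{L+1}n}\ \prod_a\|q_a\|_1. \tag{6}$$

### A.3 Proof of Theorem 1(i)

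In (5), let each $q_a$ be either a positive power of $\lambda$ or $1-r$, with $r$ from Lemma 1(a) and $\eta<\theta$. Let $n\to\infty$. By (4), the law of $Y$ determines
$$\prod_{a=0}^k\phi(t_a)\ \mathbb E\exp\Big(i\sum_{a=0}^kt_a\cdot X_{j_a}\Big)\qquad\text{for all }1=j_0\le j_1\le\dots\le j_k. \tag{7}$$
Equal times are now allowed.

Consider two models with the same law of $Y$, and let $\Phi,\Phi'$ be the characteristic functions of $X_1,X_1'$. Near $0$, (7) with $k=0$ gives $h:=\phi/\phi'=\Phi'/\Phi$. With $k=1$ and equal times, it gives $h(s)h(t)=h(s+t)$. Since $h$ is continuous and $h(-t)=\overline{h(t)}$, we get $h(t)=e^{im\cdot t}$ near $0$ for some real vector $m$. After a translation, we may assume $\phi=\phi'$ near $0$.

Every frequency is a sum of small frequencies, and in (7) these may be placed at the same time. Hence all finite dimensional characteristic functions of $X$ and $X'$ agree. Finally, (7) gives
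$$\phi(t)\phi(-t/k)^k=\phi'(t)\phi'(-t/k)^k.$$
Taking $k$ large yields $\phi(t)=\phi'(t)$ for every $t$. ∎

### A.4 Proof of Theorem 2

Take $r$ from Lemma 1(a), applied with $\eta/2$. Put $\Phi_n(t)=n^{-1}\sum_je^{it\cdot X_j}$. By (4), (5) and (6),
$$\mathbb E\big|\widehat A_n(s,t)-\phi(s)\phi(t)\Phi_n(s+t)\big|\le Cn^{-\theta+\eta}. \tag{8}$$
Since $\Phi_n(0)=1$, this proves (i).

For (ii), put
$$B(s,t)=\psi(s)+\psi(t)-\psi(s+t),\qquad|s|_\infty,|t|_\infty\le\nu.$$
By H2, $e^{B(s,t)}$ lies in the disc $\{|z-1|\le1/2\}$, and $B(s,t)$ is its principal logarithm. The empirical characteristic function $\widehat\Psi_n$ of the $Y_j$ estimates $\phi\Phi_n$ with mean error at most $n^{-1/2}$. On $\Omega_n$, we have $|\Phi_n(s+t)|\ge9/10$.

Project $\widehat A_n(s,t)/\widehat\Psi_n(s+t)$ onto that disc, using the value $1$ if the ratio is undefined, and take the logarithm. By (8), this gives a bounded estimator $\widehat B$ with
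$$\mathbb E\big[|\widehat B(s,t)-B(s,t)|\mathbf 1_{\Omega_n}\big]\le Cn^{-\theta+\eta}.$$

Direct substitution gives, for $|x|\le\nu$ and $|t|_\infty\le\nu$,
$$\psi(x\mathbf e_l)-ixm_l=\frac x{2\nu}B(\nu\mathbf e_l,-\nu\mathbf e_l)+\frac1\nu\int_0^\nu B(x\mathbf e_l,y\mathbf e_l)\,dy-\frac1\nu\int_0^xB(\nu\mathbf e_l,y\mathbf e_l)\,dy,$$
$$\psi(t)=\sum_{l=1}^d\psi(t_l\mathbf e_l)-\sum_{l=2}^dB\Big(\sum_{a<l}t_a\mathbf e_a,\ t_l\mathbf e_l\Big).$$
Replace $B$ by $\widehat B$ to estimate $\psi(t)-im\cdot t$, and let $\widehat\phi_n(t)$ be the exponential of the result. This estimator has the stated risk. Its modulus is bounded above and below by positive constants.

Finally, let $\widehat\Phi_n(s,t)$ be the empirical characteristic function of the pairs $(Y_j,Y_{j+1})$, divided by $\widehat\phi_n(s)\widehat\phi_n(t)$. Given $X$, the numerator has mean $e^{-im\cdot(s+t)}\phi(s)\phi(t)\Phi_{R_n}(s,t)$ and variance $O(1/n)$. This proves (ii). ∎

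### A.5 Proof of Theorem 4(i)

By Lemma 1, fix one polynomial $r$ with $r(0)=1$ and $\|r\circ f\|_1\le1/4$. The polynomials $q^{(a)}=r^a(1-r)$, $a\ge0$, vanish at $0$ and satisfy
$$\sum_aq^{(a)}(K)=I,\quad\|q^{(a)}(K)\|\le2\cdot4^{-a},\quad\|q^{(a)}\|_1\le C^{a+1},\quad\deg q^{(a)}\le C(a+1).$$

Let $k\ge1$ and $|s|_\infty,|t|_\infty\le k\nu$. Write
$$D_sKD_t=(D_{s/k})^kK(D_{t/k})^k,$$
and insert the above expansion of $I$ in each of the $2k-2$ gaps between adjacent factors $D$. Keep the terms whose indices have sum at most $5k$. The discarded terms have total norm at most
$$2^{-5k}\Big(\sum_a2\cdot2^{-a}\Big)^{2k-2}\le2^{-k}.$$

At most $2^{7k}$ terms are kept. Each has the form (5), with total degree at most $Ck$ and product of coefficient norms at most $C^k$. Sum the corresponding empirical averages and divide by $\widehat\phi_n(s/k)^k\widehat\phi_n(t/k)^k$, where $\widehat\phi_n$ is built with $\eta=\theta/2$. Call the result $\widetilde\Phi(s,t)$.

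By orthogonality again, the average of $(D_sKD_t\mathbf 1)(Z_j)$ differs in mean by $O(n^{-1/2})$ from the average of $e^{is\cdot X_j+it\cdot X_{j+1}}$. Hence (6) and Theorem 2(ii) give
$$\mathbb E\big[|\widetilde\Phi(s,t)-\Phi_{R_n}(s,t)|\mathbf 1_{\Omega_n}\big]\le2^{-k}+C^kn^{-\theta/2}.$$
Take $k=\lfloor c\log n\rfloor$ with $c$ small. The right side is then $O(n^{-c'})$ for some $c'>0$.

Let $\mathcal Q=[-k\nu,k\nu]^{2d}$. In a countable weakly dense set of probability measures, choose $\widehat R_n$ minimizing $\int_{\mathcal Q}|\Phi_R-\widetilde\Phi|$ up to $1/n$.

Let $\chi:\mathbb R^{2d}\to[0,1]$ be $1$-Lipschitz, equal to $1$ on the ball of radius $k$, and zero outside the ball of radius $k+1$. On $\Omega_n$, Markov's inequality gives $\int(1-\chi)\,dR_n\le C/k$. Let $u$ be a test function for $d_{\rm BL}$. Convolve $u\chi$ with a probability density whose first absolute moment is $O(1/k)$ and whose Fourier transform is supported in $\mathcal Q$. Fourier inversion gives
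$$\Big|\int u\chi\,d(\widehat R_n-R_n)\Big|\le\frac Ck+Ck^{2d}\int_{\mathcal Q}|\Phi_{\widehat R_n}-\Phi_{R_n}|.$$
The case $u=1$ also controls $\int(1-\chi)\,d\widehat R_n$. The risk is therefore at most $C/k+Ck^{4d}n^{-c'}$, which is $O(1/\log n)$. ∎

## B Proof of Theorem 3 and Theorem 4(ii)

### B.1 Two Tools

From now on, operators act on the right of row vectors. Let $G$ be a countable set of *labels*. Let $A$ be a stochastic matrix on $G$ and $\mu$ a probability on $G$, both with positive entries. Let $\mathfrak F$ be a complex Banach space.

Consider vectors $\mathsf m_x=(s_x,v_x)\in\mathbb C\oplus\mathfrak F$, a linear form $\mathsf o:(s,v)\mapsto s+\mathsf o'(v)$, and operators
$$\mathsf M(x,y):(s,v)\longmapsto(s\,\mathsf a_{xy}+v\,\mathsf c_{xy},\ s\,\mathsf b_{xy}+v\,\mathsf d_{xy}).$$
They assign to each word the weight
$$p(y_1,\dots,y_k)=\mathsf m_{y_1}\mathsf M(y_1,y_2)\cdots\mathsf M(y_{k-1},y_k)\,\mathsf o. \tag{9}$$

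**Lemma 2.** *Let $0<\gamma\le1\le\beta$ and $\alpha\beta\le\gamma^2/16$. Assume that $\|\mathsf o'\|\le\beta$, that $|s_x-\mu(x)|+\|v_x\|\le\alpha\mu(x)$, and that*
$$|\mathsf a_{xy}-A(x,y)|+\|\mathsf b_{xy}\|\le\alpha A(x,y),\quad\|\mathsf c_{xy}\|\le\beta A(x,y),\quad\|\mathsf d_{xy}\|\le(1-\gamma)A(x,y).$$
*Then*
$$p(y_1,\dots,y_k)=\mu(y_1)\prod_{j<k}A(y_j,y_{j+1})\prod_{j=0}^k(1+\epsilon_j),\qquad|\epsilon_j|\le\tfrac12.$$
*If the data depend holomorphically on a parameter, so do the $\epsilon_j$. If the data are real with respect to a conjugation of $\mathfrak F$, then $p>0$.*

*Proof.* Put $\kappa=\gamma/(4\beta)$. The initial vectors lie in the cone $\{s\ne0,\ \|v\|\le\kappa|s|\}$. Let $(s,v)$ be in this cone, and let $(s',v')$ be its image under $\mathsf M(x,y)$. Then $s'=sA(x,y)(1+\epsilon)$ with $|\epsilon|\le\alpha+\beta\kappa\le\gamma/2$. Moreover,
$$\|v'\|\le|s|A(x,y)\big(\alpha+(1-\gamma)\kappa\big)\le\kappa(1-\gamma/2)|s|A(x,y)\le\kappa|s'|.$$
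The cone is therefore invariant, and each step contributes one factor $1+\epsilon_j$. The initial vector and the form $\mathsf o$ contribute one factor each. All factors are ratios of nonzero scalars computed from the data, which proves the last two claims. ∎

We use the lemma as follows. Suppose that the data are real and that $\mathsf M$ is bounded on $\ell^1(G;\mathbb C\oplus\mathfrak F)$. Suppose also that, summing over labels,
$$\mathsf m\mathsf M=\mathsf m,\qquad\mathsf M\mathsf o=\mathsf o,\qquad\mathsf m\mathsf o=1. \tag{10}$$
Then the weights (9) are positive and consistent, so they define a stationary sequence $(S_j)_{j\ge0}$.

Let $(N_i)$ be an independent random walk started at $0$, whose increments have generating function $f$. The process $(S_{N_i})$ is stationary and belongs to $\mathcal C_f$: take the whole shifted sequence as the hidden state, and the shift as $P$. Summing over the increments shows that **its word probabilities are given by (9) with $\mathsf M$ replaced by $f(\mathsf M)$**, provided this series converges absolutely.

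The second tool is the standard moment matching bound. The Hermite expansion of the Gaussian density, together with $\mathbb E|He_j(\mathcal N(0,1))|\le\sqrt{j!}$, gives
$$\|\varsigma*\mathcal N(0,1)\|\le\sum_{j\ge0}\frac{|\int x^j\,d\varsigma|}{\sqrt{j!}} \tag{11}$$
for every signed measure $\varsigma$ with $\sum_j\int|x|^j\,d|\varsigma|/\sqrt{j!}<\infty$.

### B.2 Proof of Theorem 3

The upper bound follows from Theorem 2(i), since $|\phi(1)|^2=e^{-\sigma^2}$. For the lower bound, fix $\eta>0$, take $w,w',b_0,\rho_0$ from Lemma 1(b), and put
$$\delta=n^{-\theta-2\eta},\qquad q=\lceil\log n\rceil.$$
We construct two models with noise variances $1+\delta$ and $1$, whose samples have total variation distance tending to $0$. Constants do not depend on $n$, and $n$ is large.

**Step 1: a signed version of the additional noise.** Let $G\subset(-1,1)$ consist of the $q$ zeros of the Chebyshev polynomial of degree $q$. Let $(\ell_y)_{y\in G}$ be the associated Lagrange polynomials. Define
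$$H(x,y)=\int\ell_y\,d\mathcal N(x,\delta)-\mathbf 1_{x=y}=\sum_{j\ge1}\frac{(\delta/2)^j}{j!}\,\ell_y^{(2j)}(x).$$
The rows of $H$ sum to $0$. The Lebesgue constant of $G$ is at most $q$. Markov's polynomial inequality gives $\|u''\|_\infty\le q^4\|u\|_\infty$ on $[-1,1]$ for $\deg u<q$. Applying these two facts to $u=\sum_y\pm\ell_y$ yields
$$\|H\|:=\max_x\sum_y|H(x,y)|\le q(e^{\delta q^4/2}-1)\le\delta q^5. \tag{12}$$

The signed measure $(I+H)(x,\cdot)$ and the law $\mathcal N(x,\delta)$ have the same moments of order less than $q$. Their moments of order $j$ are bounded by $2$ and by $(1+\sqrt{\delta j})^j$ respectively. By (11),
$$\max_{x\in G}\Big\|\sum_y(I+H)(x,y)\,\mathcal N(y,1)-\mathcal N(x,1+\delta)\Big\|\le C\sum_{j\ge q}\Big[\Big(\frac{4e}j\Big)^{j/2}+(4e\delta)^{j/2}\Big]=o(n^{-2}). \tag{13}$$

**Step 2: a family of signed chains.** Let $\mu$ be uniform on $G$, and let $\Pi$ be the matrix with all rows equal to $\mu$. Fix $a>0$ so small that $1-a>b_0$ and $f(1-a)>\rho_0$. Put
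$$P=(1-a)I+a\Pi,\qquad K=f(P)=f(1-a)I+(1-f(1-a))\Pi.$$
Let $X\in\mathcal C_f^0$ be the stationary chain with kernel $K$.

Enlarge the state space by adding states $(x,y,\lambda)\in G^2\times\mathbb D$. Such a state has label $y$, while $x\in G$ has label $x$. It describes a temporary replacement of $x$ by $y$, with holding weight $\lambda$.

For a complex measure $v$ with compact support in $\mathbb D$, define
$$K_v(x,\cdot)=\sum_{x'}K(x,x')\Big(\delta_{x'}+\sum_yH(x',y)\,\delta_{(x',y)}\otimes v\Big),$$
$$K_v\big((x,y,\lambda),\cdot\big)=\lambda\,\delta_{(x,y,\lambda)}+(1-\lambda)K_v(x,\cdot),$$
$$\mathsf m_v=\sum_x\mu(x)\Big(\delta_x+\sum_yH(x,y)\,\delta_{(x,y)}\otimes\frac{v(d\lambda)}{1-\lambda}\Big).$$
Because the rows of $H$ sum to $0$, all these measures have mass $1$, and $\mathsf m_vK_v=\mathsf m_v$.

This fits the framework (9). For each label, $\mathfrak F$ is the space of complex measures in $(x,\lambda)$, and $\mathsf o$ is the total mass. Let $p_v$ denote the resulting word weights. They have two useful properties.

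- The weights $p_{\delta_0}$ are obtained by applying the signed channel $I+H$ independently to each coordinate of $X$.
- The weights depend on $v$ only through integrals of the functions $\lambda^j(1-\lambda)^l$, with $j\ge0$ and $l\in\{-1,0,1\}$. Indeed, each sojourn in an added state contributes one such integral.

These functions are holomorphic on $\mathbb D$, so Lemma 1(b) gives
$$p_w=p_{\delta_0-w'}. \tag{14}$$

**Step 3: $p_w$ is the law of a process in $\mathcal C_f$.** Restrict $\lambda$ to $f(b_0\overline{\mathbb D})$. Let $K_0$ be the kernel obtained for the zero measure $v=0$. It is block triangular. Its diagonal blocks are $K$ and multiplication by $\lambda$, and its off-diagonal block has norm at most $2$.

Fix $b_1>1$ such that $f$ is holomorphic and injective near $b_1\overline{\mathbb D}$. The explicit form of $K$ shows that the resolvent of $K_0$ is bounded uniformly in $q$, on and outside the curve $f(b_1\partial\mathbb D)$. By (12),
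$$\|K_w-K_0\|\le C\|H\|\|w\|\le Cq^5n^{-\eta}.$$
The holomorphic functional calculus therefore defines $P_w=f^{-1}(K_w)$, and
$$\|P_w-f^{-1}(K_0)\|\le Cq^5n^{-\eta}.$$
The operator $f^{-1}(K_0)$ is block triangular, with no transition from $G$ to the added states. Its diagonal blocks are $P$ and multiplication by $f^{-1}(\lambda)$, whose modulus is at most $b_0$. Its off-diagonal block is bounded.

Now $P(x,y)\ge a/q$ and $P(y,y)\ge1-a>b_0$. Hence Lemma 2 applies to $\mathsf M=P_w$ and $\mathsf m=\mathsf m_w$, with
$$A=P,\qquad\alpha=Cq^6n^{-\eta},\qquad\beta=Cq,$$
and a fixed $\gamma>0$. The data are real, because $w$ is symmetric and $f$ has real coefficients. Relations (10) hold because $f^{-1}(1)=1$.

The spectrum of $P_w$ lies in $b_1\mathbb D$, so the series $f(P_w)$ converges absolutely to $K_w$. By Section B.1, $p_w$ is the law of a stationary process $X'_i=S_{N_i}$ in $\mathcal C_f$, with values in $G$.

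**Step 4: $p_w$ is close to $p_{\delta_0}$.** Now restrict $\lambda$ to $\rho_0\overline{\mathbb D}$. For complex $z$, put $v_z=\delta_0-zw'$. When $|z|\le z_n:=n^{1/2+\eta/2}$,
$$\|H\|\|v_z\|\le Cq^5n^{-\eta/2}.$$
We also have $K(x,y)\ge c/q$ and $K(y,y)>\rho_0$. Thus Lemma 2 applies directly to $K_{v_z}$ and $\mathsf m_{v_z}$, with $A=K$, $\alpha=Cq^6n^{-\eta/2}$, $\beta=Cq$ and a fixed $\gamma$.

It follows that $p_{v_0}$ is a probability distribution on $G^n$. Taking principal logarithms factor by factor, it also follows that
$$\mathcal L(z)=\sum_{y\in G^n}p_{v_0}(y)\log\frac{p_{v_0}(y)}{p_{v_z}(y)}$$
is holomorphic for $|z|<z_n$ and bounded by $2(n+1)$.

Clearly $\mathcal L(0)=0$. Since $p_{v_z}$ has total mass $1$ for every $z$, we also have $\mathcal L'(0)=0$. Schwarz's lemma and (14) give
$$\mathrm{KL}(p_{\delta_0}\,\|\,p_w)=\mathcal L(1)\le\frac{2(n+1)}{z_n^2}\longrightarrow0.$$

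**Step 5: conclusion.** Add independent $\mathcal N(0,1)$ variables to the labels. By Pinsker's inequality, (13) and a telescoping sum over the $n$ coordinates, the samples from
$$X+\mathcal N(0,1+\delta)\qquad\text{and}\qquad X'+\mathcal N(0,1)$$
have total variation distance $o(1)$.

It remains to replace $X'$ by an element of $\mathcal C_f^0$. For an integer $L$, consider the stationary chain on $G^L$ whose transitions are those of consecutive blocks of $S$. It is irreducible, since all words have positive probability. Its first coordinate has the same marginals of length $L$ as $S$. Identify each block with a distinct point of $[-1,1]$, arbitrarily close to its first coordinate, and apply $f$ to the transition matrix.

This produces a chain in $\mathcal C_f^0$. Fix $n$, let $L\to\infty$, and let the displacements tend to $0$. Since $\mathbb P(N_n\ge L)\to0$, the noisy sample of this chain converges in total variation to that of $X'$.

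Le Cam's two point bound shows that the minimax risk is at least $c\delta$. As $\eta$ is arbitrary, the first claim follows. For jump processes with $\tau\ge\pi$, the class contains those of all $\tau'<\pi$, whose exponents tend to $0$ by (3). This proves the second claim. ∎

### B.3 Proof of Theorem 4(ii)

Let $q=\lceil C_0\log n\rceil$, and let $J$ be uniform on $\{1,\dots,q\}$. For $b\in\{0,1\}$, let $\mu_b$ be the law of $\cos((2J+b)\pi/q)$. These two laws have the same moments of order less than $q$. A fixed positive fraction of the mass of $\mu_1$ lies at distance at least $c/q$ from the support of $\mu_0$. Hence $d_{\rm BL}(\mu_0,\mu_1)\ge c/q$.

Take $P(x,\cdot)=\mu_b$. The stationary chain with kernel $f(P)$ keeps its value with probability $f_0\in(0,1)$, and otherwise draws a fresh value from $\mu_b$. Reveal the refresh times, whose law does not depend on $b$. With probability at least $1-nf_0^{q/10-1}$, all runs have length at most $q/10$.

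On a run of length $k\le q/10$, the sample mean is sufficient. Apply (11) after scaling by $\sqrt k$. The two laws of the run differ by at most
$$\sum_{j\ge q}\frac{2k^{j/2}}{\sqrt{j!}}\le C(e/10)^{q/2}.$$
For large $C_0$, the two samples therefore have total variation distance $o(1)$.

Finally, the first marginal of $R_n$ is within $O(n^{-1/2})$ of $\mu_b$ in expected Wasserstein distance, because its distribution function has variance $O(1/n)$ at each point. The two point bound completes the proof. ∎

## C Proof of Theorem 1(ii)

For $p\le1/2$, a sequence of independent fair coin tosses is a sticky chain. It can be attributed either to the signal or to the noise, which proves the claim for sticky chains.

Now let $f(z)=e^{\tau(z-1)}$ with $\tau>\pi$. We construct a stationary $X\in\mathcal C_f$ such that $X+B$ also has the law of a process in $\mathcal C_f$. Here $B$ is an independent i.i.d. Bernoulli sequence with a small parameter $\delta>0$. The models $(X,\,B+\varepsilon)$ and $(X+B,\,\varepsilon)$ then have the same observations, and their noises are not translates of each other.

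**Step 1: a logarithm of white noise.** Let $\mathfrak F=\ell^2(\mathbb Z)$, with basis $(e_k)$ and shift $e_kU=e_{k+1}$. Put $\rho=e^{-\tau}$ and $J=\tau^{-1}\log U$, where the principal logarithm is defined by the spectral theorem. The operator $J$ is real, and
$$f(J)=\rho U,\qquad\|J\|=\pi/\tau<1. \tag{15}$$

Let $u$ be the unit vector of the first summand of $\mathbb C\oplus\mathfrak F$, and put $\xi=(1-\delta)u+\delta e_0$. For $z$ near $1$, write $\kappa=f(z)$ and $t=\rho/\kappa$, so that $|t|<1$. Define an operator $M=M(z,\delta)$ by
$$uM=\kappa\xi,\qquad e_kM=\rho e_{k+1}+\mathbf 1_{k=0}\,\kappa\xi.$$
Define an operator $W=W(z,\delta)$ by
$$uW=\xi^\star:=\xi+\delta\sum_{k\ge1}t^ke_k,\qquad e_kW=\begin{cases}e_k-t^{-k}\xi^\star,&k\le0,\\[2pt] e_k-\delta\sum_{j\ge0}t^je_{k+j},&k\ge1.\end{cases}$$
Substitution gives $\xi^\star M=\kappa\xi^\star$ and $e_kWM=\rho\,e_{k+1}W$ for every $k$. In other words,
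$$WM=(\kappa\oplus\rho U)W.$$

The operator $W$ is bounded and holomorphic near $(z,\delta)=(1,0)$. At $\delta=0$ it is block triangular with identity diagonal blocks, so it is invertible nearby. By (15),
$$L(z,\delta):=W^{-1}(z\oplus J)W\qquad\text{satisfies}\qquad f(L(z,\delta))=M(z,\delta).$$
At $\delta=0$, we have $uL=zu$, and the block of $L$ from $\mathfrak F$ to $\mathfrak F$ is $J$.

At $z=1$, the vector $\xi^\star$ is invariant under $L$. So is the bounded linear form $\mathsf o$ given by
$$u\,\mathsf o=1,\qquad e_k\,\mathsf o=\rho^{-k}\mathbf 1_{k\le0}.$$
Indeed, $\xi^\star\mathsf o=1$ and $e_kW\mathsf o=0$ for all $k$.

**Step 2: a slow signal.** Let $h$ be the probability on $\mathbb Z$ proportional to $(1+|j|)^{-3}$. Put
$$P_1(x,x+j)=h(j)\big(1-\tfrac12\operatorname{sign}(x)\operatorname{sign}(j)\big),\qquad P=(1-a)I+aP_1.$$
The drift of $|x|$ under $P_1$ has a negative limit as $|x|\to\infty$. By Foster's criterion, $P_1$ has an invariant probability $\mu$. Stationarity gives $\mu(y-1)\le C\mu(y)$. Let $X$ be the stationary chain with kernel $K=f(P)$.

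Since $h*h\le Ch$, the matrices satisfying $|Q(x,y)|\le C_Q\,h(x-y)$ form a Banach algebra. In this algebra, $P-I$ has norm $O(a)$. Fix $a$ so small that $1-a>\pi/\tau$ and that $P$ may be substituted for $z$ in the Taylor expansion
$$L(z,\delta)=\sum_j(z-1)^jL_j(\delta),$$
uniformly for small $\delta$. Put
$$\mathsf M=\sum_j(P-I)^j\otimes L_j(\delta).$$
Substitution is an algebra homomorphism, so $f(\mathsf M)$ is the operator $M$ with $\kappa$ replaced by $K$.

**Step 3: positivity.** Give $x\otimes u$ the label $x$, and give $x\otimes\mathfrak F$ the label $x+1$. Use the initial vector $\mu\otimes\xi^\star$, evaluated at $z=1$, and the final form $\mathbf 1\otimes\mathsf o$. These data are real and satisfy (10).

By Step 1, and because $h(j\pm1)\le Ch(j)$, the blocks from label $y$ to label $y'$ satisfy
$$|\mathsf a_{yy'}-P(y,y')|+\|\mathsf b_{yy'}\|+\|\mathsf d_{yy'}-\mathbf 1_{y=y'}J\|\le C\delta\,h(y-y'),\qquad\|\mathsf c_{yy'}\|\le C\,h(y-y').$$
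Moreover, $P(y,y')\ge a\,h(y-y')/2$ and $P(y,y)\ge1-a>\|J\|$. The initial vector at label $y$ is within $C\delta\mu(y)$ of $(\mu(y),0)$.

For small $\delta>0$, Lemma 2 therefore applies with $A=P$, $\alpha=C\delta$, and fixed $\beta$ and $\gamma$. By Section B.1, the word weights of $f(\mathsf M)$ are the law of a stationary process $X'\in\mathcal C_f$.

**Step 4: the law of $X'$.** The closed span of the vectors $x\otimes e_k$ with $k\ge1$ is invariant under $f(\mathsf M)$ and under the label projections. It is annihilated by the final form. The vectors with $k<0$ are never reached from the initial vector. Both families may therefore be discarded when computing word weights.

What remains is a Markov chain on $\mathbb Z\times\{u,e_0\}$, with initial law $\mu\otimes(1-\delta,\delta)$ and kernel
$$K\otimes\begin{pmatrix}1-\delta&\delta\\1-\delta&\delta\end{pmatrix}.$$
Its label process is $X+B$. Thus $X'$ has the law of $X+B$, as required. ∎
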